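# On the Completeness of Causal Discovery with Tiered Background Knowledge in the Presence of Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The time order of the variables is often known in studies whose subjects are not a random sample of the population. Andrews, Spirtes, and Cooper (2020) proved that the FCI algorithm is sound and complete with tiered background knowledge when there is no selection bias and no bi-directed edge between tiers. They left selection as an open problem. In this paper, we remove both restrictions. FCI, extended by four rules that each inspect at most four variables, is sound and complete with tiered background knowledge under arbitrary latent confounding and selection. We also characterize the identifiable causes of selection and of each variable, and we extend completeness to cohorts with dropout.

## 1 INTRODUCTION

Constraint-based causal discovery infers features of a directed acyclic graph (DAG) from conditional independence. Many DAGs usually fit the same independences, and background knowledge helps to choose among them. When all variables are measured and the sample is unbiased, the rules of Meek (1995) extract every orientation implied by known edge directions.

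The fast causal inference (FCI) algorithm also allows latent confounders and selection bias (Spirtes et al., 1999). It describes a system by a maximal ancestral graph (MAG), and it returns a partial ancestral graph (PAG) that summarizes the MAGs fitting the data. Without background knowledge, FCI finds exactly the edge marks shared by these MAGs (Zhang, 2008).

Andrews et al. (2020) extended this guarantee to variables arranged in causally ordered tiers. Their theorem assumes that there is no selection and that every edge between tiers is directed. Longitudinal studies are a main source of tiers, and they often violate both assumptions. We prove a completeness theorem that needs neither.

### 1.1 Incorporating Background Knowledge

Later work has mostly treated knowledge as a list of known edge marks. Complete rules exist when all marks at chosen variables are known, both without selection (Wang et al., 2022) and with it (Wang et al., 2024). Venkateswaran and Perković (2024) and Wang et al. (2025) give further rules and partial completeness results. Most recently, Wang and Zhou (2026) obtained complete rules for knowledge consisting only of tails. They also proved that a single known arrowhead makes complete orientation NP-hard in general.

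For tiers, Bang and Didelez (2025) allow confounding between tiers but exclude selection. They prove soundness and leave completeness open. Zheng et al. (2024) use the order of sequential data to detect selection under structural conditions.

Under selection, tiers are not equivalent to any list of marks. Take three pairwise adjacent variables with tiers {A, C} and {B}. Both the fully undirected MAG and the fully bi-directed MAG are possible, so no mark is fixed. Yet the tiers exclude every MAG containing A → B → C. The results for known marks therefore do not settle the problem.

### 1.2 Tiered Background Knowledge with Selection

Let O be the observed variables and S the selection variables. A *cause of selection* is an ancestor of a member of S.

**Definition** *tiered background knowledge*: The knowledge consists of an ordered partition T₁, …, Tₙ of O, a *horizon* h ∈ {0, …, n}, a set Σ₀ ⊆ O, and a set Φ of pairs (A, B) with A in an earlier tier than B. A DAG satisfies it if

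(K1) no observed variable is an ancestor of a variable in an earlier tier;

(K2) every member of Σ₀ is a cause of selection, and no member of Tᵢ with i > h is;

(K3) if (A, B) ∈ Φ and A, B are adjacent in the MAG, then A is an ancestor of B or a cause of selection.

Andrews et al. treat the case in which h = 0 and Φ contains all cross-tier pairs. Bang and Didelez treat h = 0 and Φ = ∅. Time order alone corresponds to h = n and Σ₀ = Φ = ∅. A cohort recruited on baseline characteristics has h = 1, and a case-control study has its outcome in Σ₀.

Selection changes what tiers imply. The DAG A ← L → S ← B, with L latent, has the MAG A ← B even if B is later than A. Next, consider A → S₁ ← B → S₂ ← C with tiers {A, C} and {B}. Applied here, the algorithm of Andrews et al. would keep a false edge between A and C and would report A as a cause of B. FCI without tiers returns A ∘−∘ B ∘−∘ C. From time order alone, our algorithm returns A ∘− B −∘ C and identifies B as a cause of selection.

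### 1.3 Outline

Section 2 fixes terminology and states the published results that we use. Section 3 gives the rules, the theorems, and the algorithm. Section 4 concludes. The supplement contains the remaining proofs.

## 2 BACKGROUND

A *mixed graph* has edges →, ↔, and —, with at most one edge per pair. The *mark* at each end of an edge is a tail or an arrowhead. Partial graphs may also have circles (∘), and ∗ stands for any mark. We read X −∗ Y as "X has a tail toward Y." If X → Y, then X is a *parent* of Y.

An interior vertex of a path is a *collider* if both of its marks on the path are arrowheads. A *collider path* has only colliders in its interior, so a single edge is one. It is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if each interior vertex is an ancestor of an endpoint.

Three consecutive vertices are *unshielded* if the outer two are non-adjacent. A path or cycle is *uncovered* if all its consecutive triples are unshielded. A *chordless cycle* always has length at least four, and a graph without one is *chordal*. A path ⟨V, …, W, X, Y⟩ with at least three edges is *discriminating* for X if V and Y are non-adjacent and each vertex strictly between V and X is a collider on the path and a parent of Y.

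**Definition** *MAG*: A mixed graph is *ancestral* if it has no directed cycle, no directed path between the ends of a bi-directed edge, and no arrowhead at an endpoint of an undirected edge. It is a MAG if, in addition, every non-adjacent pair can be m-separated. MAGs with the same m-separations are *Markov equivalent*.

**Definition** *MAG of a DAG*: Consider a DAG over observed, latent, and selection variables O ∪ L ∪ S. In its MAG, X, Y ∈ O are adjacent if and only if they are d-connected given Z ∪ S for every Z ⊆ O ∖ {X, Y}. The mark at X is a tail if and only if X is an ancestor of Y or a cause of selection.

**Definition** *maximally informative (m.i.) PAG*: The m.i. PAG of a set of Markov equivalent MAGs shows each mark on which they all agree, and a circle elsewhere.

We use four published results.

**Fact 1** (Richardson and Spirtes, 2002). The MAG of a DAG is a MAG, and its m-separations given Z are the d-separations of the DAG given Z ∪ S. An ancestral graph is a MAG if and only if no inducing path joins two non-adjacent vertices.

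**Fact 2** (Zhao et al., 2005). Two MAGs are Markov equivalent if and only if they have the same minimal collider paths.

**Fact 3** (Zhang, 2008, Theorem 1 and Lemma A.1). Given an oracle for a MAG, the FCI adjacency search followed by rules R0–R4 returns the correct adjacencies, only marks shared by the equivalence class, and every shared arrowhead. In this output, A ∗→ B ∘−∗ C implies A ∗→ C.

**Fact 4** (Tarjan and Yannakakis, 1984). Maximum cardinality search (MCS) repeatedly lists an unlisted vertex with the most listed neighbors, breaking ties arbitrarily. In a chordal graph, the previously listed neighbors of each vertex form a clique.

## 3 METHOD

Let 𝒢 be the true DAG and ℳ its MAG. A DAG is *compatible* if it satisfies the knowledge and its MAG is Markov equivalent to ℳ. It may have any number of latent and selection variables. Our goal is the m.i. PAG of the MAGs of all compatible DAGs.

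Algorithm 1 (Section 3.4) has three stages. The first computes the graph 𝒫₀ of Fact 3. The second adds the arrowheads implied by the tiers and yields 𝒫₁. The third adds the remaining tails and yields 𝒫. For each circle of 𝒫, we construct two compatible DAGs that disagree on it.

**Assumptions:** 𝒢 satisfies the knowledge, and selection variables have no children. The causal Markov and faithfulness conditions hold in the selected population, so the oracle reports d-separation given S.

### 3.1 Rules for Selection

Throughout, *earlier* and *later* refer to tiers.

**Definition** *N*: N is the set of variables that lie in a tier after h or have an arrowhead in 𝒫₀.

**Definition** *Σ*: In a partial graph, Σ consists of Σ₀, the endpoints of undirected edges, and the variables with a tail toward an earlier variable. Outside the run of the algorithm, Σ refers to 𝒫.

Each of the following rules turns X ∘−∗ Y into X −∗ Y.

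- **Ra:** X ∈ Σ.
- **Rb:** X has an earlier neighbor Z ≠ Y that is not adjacent to Y.
- **Rc:** X −∗ Z −∗ Y for some Z.
- **Rd:** X has neighbors Z and W with Z −∗ W −∗ Y, where Z ≠ Y is not adjacent to Y.

Rules Ra and Rb express the interaction of tiers with selection. Rules Rc and Rd are tail forms of Meek's second and fourth rules. Ancestral versions of the fourth appear in Venkateswaran and Perković (2024) and Wang et al. (2025).

### 3.2 Proof Concepts

**Definition** ▷: We write X ▷ Y if X and Y are adjacent and the mark at X is not an arrowhead. A ▷-path has V₀ ▷ V₁ ▷ ⋯ ▷ Vₖ.

**Definition** *removable*: X is removable from a set Ω ∋ X if X has no tail toward a member of Ω, and the variables Z ∈ Ω with X ∘−∗ Z are pairwise adjacent. This adapts the sink elimination of Dor and Tarsi (1992).

**Definition** *completion*: Choose U ⊆ O ∖ N and a linear ordering of O ∖ U. For X ∉ U, let pre(X) consist of U and the variables preceding X. The choice is *admissible* if each X ∉ U is removable from pre(X) ∪ {X} in 𝒫₁. Its completion replaces the circle at X on each edge X ∘−∗ Z of 𝒫₁ by an arrowhead if X ∉ U and Z ∈ pre(X), and by a tail otherwise.

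**Definition** *K(Y)*: In 𝒫, start from O and delete removable variables outside Σ ∪ {Y}, one at a time, until none is left. K(Y) is the remaining set. K(∅) is defined in the same way with only Σ protected.

### 3.3 Theoretical Results

The main theorem rests on three lemmas, numbered as in the supplement.

**Lemma 7.** For every X ∈ O, some compatible DAG has a MAG in which all circles of 𝒫₁ at X are tails. In this DAG, the observed causes of selection are exactly O ∖ N, and they are ancestors of no other observed variable.

Thus the second stage already finds every identifiable arrowhead.

**Lemma 8.** In every compatible DAG, each member of K(Y) is an ancestor of Y or a cause of selection. In some compatible DAG, no other observed variable is. The same holds for K(∅) and causes of selection. Each member of K(Y) ∩ N has a ▷-path to Y inside K(Y).

**Lemma 11.** If X ∈ K(Y) is adjacent to Y, then X −∗ Y in 𝒫.

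Lemma 11 concerns the propagation of tails, and so it overlaps with the tail-only theorem of Wang and Zhou (2026). That theorem uses a larger rule set, including two rules of their own. We prove the lemma directly for the rules of Algorithm 1.

**Theorem 1.** Given a conditional independence oracle, Algorithm 1 returns the m.i. PAG of the MAGs of all compatible DAGs. That is, it is sound and complete with tiered background knowledge in the presence of latent confounding and selection bias.

*Proof.* Lemma 1 gives soundness. Suppose X ∘−∗ Y in 𝒫. This circle is also in 𝒫₁, so Lemma 7 gives a compatible DAG whose MAG has a tail there. By Lemma 11, X ∉ K(Y). Lemma 8 then gives a compatible DAG in which X is neither an ancestor of Y nor a cause of selection. Its MAG has an arrowhead there. □

Under selection, a tail only says that a variable causes its neighbor *or* selection. The next theorem separates these alternatives, and it also covers non-adjacent pairs.

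**Theorem 2.** Let X and Y be distinct observed variables.

(i) X is a cause of selection in every compatible DAG if and only if X ∈ Σ, and in none if and only if X ∈ N.

(ii) X is an ancestor of Y in every compatible DAG if and only if X ∈ N ∩ K(Y).

(iii) X is an ancestor of Y in some compatible DAG if and only if 𝒫 has a ▷-path from X to Y along which the tier never decreases.

Selection may also continue after recruitment. Suppose that certain tiers after h each consist of a single binary *indicator* R, and that variables later than R are recorded only when R = 1. Dropout may depend on earlier variables and on latent ones.

Call a statement X ⫫ Y | Z *testable* if Z contains every indicator that is earlier than some member of {X, Y} ∪ Z. Such statements can be tested on the subjects still present, as in test-wise deletion (Strobl et al., 2018).

For a DAG 𝒟, let 𝒟⁺ add an edge from each indicator to every later observed variable. In the MAG of 𝒟⁺, the tail X −∗ Y means that in 𝒟 the variable X is an ancestor of Y, of S, or of an indicator earlier than Y.

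**Theorem 3.** Suppose the oracle answers only testable statements. These answers determine an oracle for 𝒢⁺. Run Algorithm 1 on that oracle, with Φ the set of pairs (R, V) in which R is an indicator and V is later. The output is the m.i. PAG of the MAGs of 𝒟⁺, where 𝒟 ranges over the DAGs that satisfy (K1) and (K2) and agree with 𝒢 on all testable statements.

### 3.4 FCI with Tiered Background Knowledge and Selection

Rules R0–R10 and R4′ are listed in the supplement.

```
Algorithm 1: FciTiersSelection(T₁,…,Tₙ, h, Σ₀, Φ)
Output: PAG 𝒫

Stage 1  Run the FCI adjacency search, ignoring the tiers;
         Exhaustively apply R0–R4 to obtain 𝒫₀, and compute N;

Stage 2  For each X ∈ N and each earlier neighbor Y,
           orient Y ∗→ X;
         Exhaustively apply R1, R2, R4′ to obtain 𝒫₁;

Stage 3  Apply R5 to all uncovered cycles of ∘−∘ edges at once;
         For each adjacent pair (A,B) ∈ Φ, orient A −∗ B;
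         Exhaustively apply R4′, R6–R10, Ra–Rd to obtain 𝒫;

return 𝒫
```

The adjacency search ignores the tiers because a separating set may need a later variable, as in Section 1.2. Stages 2 and 3 perform no independence tests.

None of Ra–Rd can be dropped. In each example below, ℳ is undirected, h = n, Σ₀ = ∅, and Φ = ∅ unless stated. The other rules do not produce the listed tail.

| Rule | Adjacencies | Tiers | Tail |
|---|---|---|---|
| Ra | all pairs of A, B, C, D except AC | {A, C, D}, {B} | B −∗ D |
| Rb | AB, BC | {A}, {B, C} | B −∗ C |
| Rc | AB, BC, AC, with Φ = {(A, B), (B, C)} | {A}, {B}, {C} | A −∗ C |
| Rd | AB, BC, CD, and X adjacent to all | {A, X}, {B, C, D} | X −∗ D |

Without selection, all four are redundant.

**Corollary 1.** Let h = 0 and let Φ be arbitrary. After the adjacency search and R0, place an arrowhead at the later end of each cross-tier edge and place the tails required by Φ. Exhaustively applying R1–R4 and R8–R10, in any order, yields the m.i. PAG.

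Taking all cross-tier pairs for Φ recovers the completeness result of Andrews et al. Taking Φ = ∅ answers the question of Bang and Didelez.

## 4 CONCLUSIONS

Under selection, a tier ordering constrains edge marks only at variables that do not cause selection, and it is not known in advance which variables these are. We have shown that FCI with four local rules nevertheless finds every identifiable mark, for any pattern of confounding between tiers. Its output also determines which causes of selection, and which causal relations among the observed variables, are identifiable.

These guarantees concern an independence oracle. They do not cover known non-causes of selection that are scattered across the tiers. Theorem 3 does not cover dropout that depends directly on the measurements it removes.

## References

Andrews, B., Spirtes, P., and Cooper, G. F. (2020). On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. In *AISTATS*, PMLR 108.

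Bang, C. W. and Didelez, V. (2025). Constraint-based causal discovery with tiered background knowledge and latent variables in single or overlapping datasets. arXiv:2503.21526.

Dor, D. and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. In *UAI*, pages 403–410.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030.

Spirtes, P., Meek, C., and Richardson, T. (1999). An algorithm for causal inference in the presence of latent variables and selection bias. In *Computation, Causation, and Discovery*. MIT Press.

Strobl, E. V., Visweswaran, S., and Spirtes, P. (2018). Fast causal inference with non-random missingness by test-wise deletion. *International Journal of Data Science and Analytics*, 6:47–62.

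Tarjan, R. E. and Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13:566–579.

Venkateswaran, A. and Perković, E. (2024). Towards complete causal explanation with expert knowledge. arXiv:2407.07338.

Wang, T.-Z., Du, W.-B., and Zhou, Z.-H. (2024). An efficient maximal ancestral graph listing algorithm. In *ICML*, PMLR 235.

Wang, T.-Z., Du, W.-B., and Zhou, Z.-H. (2025). Polynomial-delay MAG listing with novel locally complete orientation rules. In *ICML*, PMLR 267.

Wang, T.-Z., Qin, T., and Zhou, Z.-H. (2022). Sound and complete causal identification with latent variables given local background knowledge. In *NeurIPS*.

Wang, T.-Z. and Zhou, Z.-H. (2026). Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476.

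Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896.

Zhao, H., Zheng, Z., and Liu, B. (2005). On the Markov equivalence of maximal ancestral graphs. *Science in China Series A*, 48:548–562.

Zheng, Y., Tang, Z., Qiu, Y., Schölkopf, B., and Zhang, K. (2024). Detecting and identifying selection structure in sequential data. arXiv:2407.00529.

---

# SUPPLEMENT

## A ORIENTATION RULES

Rules R0–R10 are those of Zhang (2008), and R4′ is due to Wang et al. (2022). A ▷-path is *potentially directed* if no vertex on it has a tail toward its predecessor.

- **R0:** Make an unshielded triple a collider if its middle vertex is not in the separating set of its ends.
- **R1:** If Z ∗→ X ∘−∗ Y and Z, Y are non-adjacent, orient X → Y.
- **R2:** If X → Z ∗→ Y or X ∗→ Z → Y, and X ∗−∘ Y, orient X ∗→ Y.
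- **R3:** If A ∗→ Y ←∗ B, A ∗−∘ X ∘−∗ B, X ∗−∘ Y, and A, B are non-adjacent, orient X ∗→ Y.
- **R4:** If ⟨V, …, W, X, Y⟩ is discriminating for X and X ∘−∗ Y, orient X → Y if X is in the separating set of V and Y, and W ↔ X ↔ Y otherwise.
- **R4′:** Under the premise of R4, orient X → Y.
- **R5:** Make every edge of an uncovered cycle of ∘−∘ edges undirected.
- **R6:** If Z — X ∘−∗ Y, orient X −∗ Y.
- **R7:** If Z −∘ X ∘−∗ Y and Z, Y are non-adjacent, orient X −∗ Y.
- **R8:** If X ∘→ Y, and X → Z → Y or X −∘ Z → Y, orient X → Y.
- **R9:** If X ∘→ Y and there is an uncovered potentially directed path ⟨X, Z, …, Y⟩ with Z, Y non-adjacent, orient X → Y.
- **R10:** If X ∘→ Y and uncovered potentially directed paths from X to two parents of Y have distinct, non-adjacent second vertices, orient X → Y.

**Lemma 1.** Every mark placed by Algorithm 1 holds in the MAG ℋ of every compatible DAG. In that DAG, the members of Σ are causes of selection and the members of N are not.

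*Proof.* Fact 3 covers Stage 1. Together with (K2), it gives the claim about N. We continue by induction over the run. The claim about Σ follows from (K1), (K2), and the meaning of a tail. The arrowheads inserted in Stage 2 follow from (K1), and the tails inserted for Φ follow from (K3). Rules R2, R6, R8, Ra, and Rc follow from the meaning of the marks and the transitivity of ancestry.

An unshielded triple that is not a collider in the current graph is a non-collider in ℋ. This gives R1. In R7, Rb, and Rd, an arrowhead at X on the edge to Y would force X → Z and make X an ancestor of Z. This contradicts the tail at Z in R7, (K1) in Rb, and the supposed arrowhead in Rd.

On an uncovered path of non-colliders, one arrowhead makes all following edges directed. In R5, an arrowhead would therefore create a directed cycle. In R9 and R10, X ↔ Y would create a directed path from X to Y.

For R4′, suppose X is a collider on the discriminating path in ℋ. That path is then a collider path, so it has a minimal collider subsequence from V to Y. The last interior vertex of this subsequence is not a parent of Y, so it is X. By Facts 2 and 3, the arrowhead at X on the edge to Y is already in 𝒫₀, a contradiction. Thus X is a non-collider in ℋ. Either X → W → Y, or W ↔ X and X → Y. In both cases ℋ contains X → Y. □

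## B PROOFS

### B.1 The Second Stage

In Sections B.1 and B.2, marks refer to 𝒫₁ unless stated otherwise. Every tail of 𝒫₀ or 𝒫₁ lies on a directed edge.

**Lemma 2.** (a) If X ∈ N and X ▷ Y, then Y ∈ N. All arrowheads are at members of N.

(b) If A ∗→ B ∘−∗ C, then A ∗→ C.

*Proof.* (a) Consider the graph just after the tier arrowheads are inserted, and let X ∈ N with X ▷ Y. If X lies after the horizon, so does Y, since Y is not earlier than X. Otherwise X has an arrowhead in 𝒫₀. Then so does Y, either because X → Y in 𝒫₀ or by Fact 3.

Later steps only shrink the relation ▷. Hence R1 places arrowheads only in N. Rules R2 and R4′ place them only at variables that already have one.

(b) By R1, A and C are adjacent. We use induction on the time at which the arrowhead at B was placed. Circles always refer to the final graph 𝒫₁. Fact 3 covers arrowheads of 𝒫₀.

Suppose the arrowhead was inserted because B ∈ N and A is earlier than B. Then C ∈ N, and C is not earlier than B. Hence A ∗→ C was inserted too.

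Suppose it was placed by R1, from Z ∗→ A with Z, B non-adjacent, so that A → B. If C ∗→ A, then R2 would remove the circle at B. If A → C, we are done. If A ∘−∗ C, induction gives Z ∗→ C. The mark at C on the edge to B is then not a circle, by R1. It is not a tail either, because the mark at B is a circle. So A → B ∗→ C, and R2 gives A ∗→ C.

Finally, suppose it was placed by R2 or R4′. Then A → W ∗→ B or A ∗→ W → B was already present for some W, and induction gives W ∗→ C. In the first case, R2 gives A ∗→ C. In the second case, W ↔ C is impossible, since R2 would remove the circle at B. If W → C, apply R2. If W ∘→ C, apply induction to A ∗→ W. □

The *blocks* are the set O ∖ N and the connected components formed by the ∘−∘ edges within N.

**Lemma 3.** (a) If there is a ▷-path from A to B, and A and B are adjacent, then A ▷ B.

(b) The blocks can be ranked, with O ∖ N lowest, so that A ▷ B implies that B is in the block of A or a higher one. Edges within a block have no arrowheads.

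(c) Every block within N is chordal.

*Proof.* (a) Take a counterexample B ∗→ A with a shortest ▷-path A = V₀, …, Vₖ = B. Then k ≥ 2. If A ∘−∗ V₁, Lemma 2(b) gives B ∗→ V₁, which is a shorter counterexample. So A → V₁. If k = 2, R2 gives B ∗→ V₁, contrary to V₁ ▷ B. If k > 2, minimality makes the path uncovered. By R1 it is directed, so ℳ is not ancestral, a contradiction.

(b) By (a), no edge inside a strongly connected component of ▷ has an arrowhead. These components are therefore the connected components of the ∘−∘ edges. Order them topologically. By Lemma 2(a), those outside N can be merged and placed first.

(c) A chordless cycle in a block satisfies the premise of R5. By Lemma 1, its vertices cause selection and so lie outside N. □

In particular, an edge between different blocks has an arrowhead at its higher end.

### B.2 Constructing Compatible DAGs

**Lemma 4.** Let ℋ be an ancestral graph obtained by replacing the circles of 𝒫₁. Let ⟨V₀, …, Vᵢ⟩, i ≥ 1, be a collider path of ℋ that avoids W. Suppose that

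- Vᵢ ∘−∗ W in 𝒫₁ and Vᵢ₋₁ ∗→ W in ℋ;
- every interior vertex that is a parent of W in ℋ is a collider on the path in 𝒫₁.

Then for some j < i, ⟨V₀, …, Vⱼ, W⟩ is a collider path of ℋ with an arrowhead at W.

*Proof.* Let j ≥ 0 be least such that Vⱼ₊₁, …, Vᵢ₋₁ are all parents of W in ℋ. It suffices to show Vⱼ ∗→ W in ℋ, because for j > 0 this edge must then be bi-directed. For j = i − 1 it is assumed.

Otherwise, let l > j be least with Vₗ ∘−∗ W in 𝒫₁. Then Vⱼ₊₁, …, Vₗ₋₁ are parents of W in 𝒫₁. If Vⱼ and W were non-adjacent, the circle at Vₗ would have been removed, by R1 if l = j + 1 and by R4′ otherwise. So they are adjacent. Since ℋ is ancestral, Vⱼ ∗→ Vⱼ₊₁ → W forces Vⱼ ∗→ W. □

**Lemma 5.** The completion ℋ of an admissible choice is a MAG Markov equivalent to ℳ. It has no arrowheads at members of U, and its undirected edges lie within U.

*Proof.* By Lemma 2(a), there are no arrowheads at members of U. By admissibility, every edge between X ∉ U and pre(X) has an arrowhead at X. Thus undirected edges lie within U, and directed edges go forward in the ordering.

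Suppose A ↔ B and ℋ has a directed path from A to B. Then A precedes B, so the arrowhead at A belongs to 𝒫₁. This contradicts Lemma 3(a). Hence ℋ is ancestral.

*Every minimal collider path ⟨V₀, …, Vₖ⟩ of ℋ is a collider path of 𝒫₁.* Suppose not. Among its interior vertices that are not colliders in 𝒫₁, let Vᵢ be first in the ordering. We claim that, after possibly reversing the path, Vᵢ ∘−∗ Vᵢ₊₁ in 𝒫₁ and Vᵢ₋₁ ∗→ Vᵢ₊₁ in ℋ.

If Vᵢ has just one circle on the path, the claim is Lemma 2(b). If it has two, both neighbors lie in pre(Vᵢ), so they are adjacent. Their edge is not undirected, since they would then be the endpoints of the path, contrary to minimality. So the edge has an arrowhead, and the claim holds.

Now Vᵢ₊₁ ∈ pre(Vᵢ). Interior vertices that are parents of Vᵢ₊₁ therefore precede Vᵢ, and so they are colliders in 𝒫₁. Lemma 4 with W = Vᵢ₊₁ yields a collider subsequence that skips Vᵢ. This contradicts minimality.

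*ℋ is a MAG.* Suppose an inducing path joins non-adjacent A and B. Let d(V) be the length of a shortest directed path in ℋ from V to {A, B}. Choose an inducing path ⟨V₀, …, Vₖ⟩ from A to B that minimizes the sum of d over its vertices. It is a minimal collider path, so it is a collider path of 𝒫₁ and of ℳ. By Fact 1, some interior Vᵢ is not an ancestor of A or B in ℳ.

Let Vᵢ → W begin a shortest directed path in ℋ from Vᵢ to {A, B}. This path is uncovered. If Vᵢ → W were in 𝒫₁, R1 would make the whole path directed in 𝒫₁ and hence in ℳ. So Vᵢ ∘−∗ W in 𝒫₁.

If W is among V₀, …, Vᵢ₋₁, take the segment of the inducing path from A to W. Otherwise, Lemmas 2(b) and 4 give a collider path from A into W whose other vertices are among V₀, …, Vᵢ₋₁. Do the same from B. The two pieces meet only at W. They form an inducing path that omits Vᵢ and adds at most W. Since d(W) < d(Vᵢ), this contradicts our choice. By Fact 1, ℋ is a MAG.

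*Equivalence.* Minimal collider paths of ℋ are collider paths of ℳ, as shown above. Minimal collider paths of ℳ are collider paths of 𝒫₀ by Facts 2 and 3, and hence of ℋ. Every collider path contains a minimal one, so the two graphs have the same minimal collider paths. Fact 2 applies. □

**Lemma 6.** The completion ℋ of an admissible choice is the MAG of a DAG in which

- latent variables have no parents;
- the observed causes of selection are exactly U;
- the edges between observed variables are the edges X → Y of ℋ with X ∉ U.

Given a path ⟨V₀, …, Vₘ⟩ with V₀, …, Vₘ₋₁ ∈ U, the DAG can be chosen to contain V₀ → ⋯ → Vₘ in addition.

*Proof.* Keep the edges X → Y with X ∉ U, and direct the given path, if there is one. Replace the other edges as follows, using new latent and selection variables for each edge:

- X ↔ Y becomes X ← L → Y;
- X — Y becomes X → S ← Y;
- X → Y with X ∈ U becomes X → S ← L → Y.

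Also give each member of U its own selection child. The result is a DAG with the listed properties.

Its paths between observed variables correspond to the paths of ℋ, and the new vertices block none of them given selection. A member of U has at most one parent, so it is a collider on no path in either graph. Every other observed variable keeps its marks and its observed descendants, and it has no selection descendant. Thus the two graphs have the same separations. Since ℋ is a MAG, the MAG of the DAG has the same adjacencies as ℋ. The marks agree by the description of the ancestors. □

By Lemmas 5 and 6, the DAG built without an added path is compatible whenever

(†) Σ₀ ⊆ U, ℋ has the tails required by Φ, and no X ∉ U has a tail toward an earlier variable in ℋ.

The horizon is respected because U ⊆ O ∖ N. The last condition of (†) holds for every X ∈ N by Stage 2.

**Proof of Lemma 7.** Let U = O ∖ N. List the blocks of N from lowest to highest, and order each by MCS. If X ∈ N, start its block at X. By Lemma 3 and Fact 4, this choice is admissible. All circles at X become tails.

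We check (†). By Lemma 1, Σ₀ ⊆ U. An adjacent pair (A, B) ∈ Φ has A ▷ B, also by Lemma 1. If A ∈ U, the mark at A becomes a tail. If A ∈ N, then B ∈ N and Stage 2 gives A ∗→ B. So B lies in a higher block, and the mark at A is again a tail. Lemma 6 supplies the DAG. □

By Lemmas 1 and 7, 𝒫 has the same arrowheads as 𝒫₁. Hence ▷ is the same in both graphs, and Lemmas 2 and 3 hold for 𝒫 with the same blocks. A variable removable in 𝒫 is also removable in 𝒫₁. From now on, marks refer to 𝒫.

**Proof of Lemma 8.** Write K = K(Y). The proof for K(∅) is the same with Y omitted.

Fix a compatible DAG. Each Z ∈ K outside Σ ∪ {Y} is not removable from K. So it has a tail toward K, or it is the middle of an unshielded non-collider within K. In either case it has a tail toward some Z′ ∈ K in the MAG. If Z is not a cause of selection, then Z → Z′, and Z′ is not a cause of selection either. Repeating this step gives a directed path inside K that can end only at Y. This proves the first and last claims.

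Next we show that O ∖ K can be deleted in order of decreasing tier. Let Ω ⊋ K. Among the members of Ω ∖ K in the latest tier, let X be the one deleted first in the original sequence. Let Ω′ be the set from which X was then deleted.

Every neighbor Z of X in Ω ∖ Ω′ is earlier than X. Since X ∉ Σ, X has no tail toward Z. By Rb, Z is adjacent to every other W with X ∘−∗ W. As X is removable from Ω′, it is therefore removable from Ω. Repeating this argument gives the required sequence.

Now let U = K ∖ N. List K ∩ N in a topological order of 𝒢, and then list O ∖ K in the reverse of the new deletion sequence.

For X ∈ K ∩ N, every edge from pre(X) has an arrowhead at X in ℳ. So X has no tail toward pre(X), and R0 has placed arrowheads at X on the edges from any two non-adjacent members of pre(X). Thus every X ∉ U is removable from pre(X) ∪ {X} in 𝒫. The choice is therefore admissible, and its completion keeps every tail of 𝒫.

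We have Σ₀ ⊆ Σ ⊆ U. For X ∉ K, all earlier variables lie in pre(X). Hence (†) holds. In the DAG of Lemma 6, the observed causes of selection are U ⊆ K. Edges between observed variables go forward in the ordering, so the observed ancestors of Y lie in K as well. □

### B.3 The Third Stage

**Lemma 9.** (a) If A −∗ B and B ∈ N, then A → B. All marks at members of Σ are tails.

(b) If A −∗ B ▷ C is unshielded, then B −∗ C.

(c) Every chordless cycle within a block lies in Σ. There is no cycle V₁ −∗ V₂ −∗ ⋯ −∗ V₁ outside Σ.

(d) Let X ∘−∗ V, and let ⟨X = Z₀, …, Zₖ⟩ be an uncovered ▷-path with Z₁ distinct from and non-adjacent to V. Then Zⱼ −∗ Zⱼ₋₁ holds for no j ≥ 1. If X ∘→ V, then also Zₖ ≠ V.

*Proof.* (a) By Lemma 1, A → B holds in the MAG of every compatible DAG. By Lemma 7, its arrowhead is in 𝒫₁. The second claim follows from Ra and Lemma 1.

(b) Apply R1, R6, or R7, according to the mark at B on the edge to A.

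(c) The first claim follows from R5. For the second, take a shortest such cycle. It does not have length two, since that would be an undirected edge. By Rc, a shielded triple would shorten it, so it is uncovered. By Lemma 3(b), it lies in one block. Then R5 has made it undirected, a contradiction.

(d) Suppose Zⱼ −∗ Zⱼ₋₁. By (a), Zⱼ₋₁ ∉ N. By Lemma 2(a), none of Z₀, …, Zⱼ₋₁ has an arrowhead. Repeated use of (b) gives X −∗ V, a contradiction. So the path is potentially directed, and R9 gives the last claim. □

For H ⊆ K ⊆ O, let ∂H be the set of V ∈ K ∖ H such that Z ▷ V for some Z ∈ H. If H is connected and lies in one block, Lemma 3(a) gives Z ▷ V for *every* adjacent pair Z ∈ H, V ∈ H ∪ ∂H.

**Lemma 10.** Let H ⊆ K ∖ Σ be non-empty, connected, and contained in one block. Suppose ∂H is a clique, H ∪ ∂H is chordal, and no member of H has a tail toward ∂H. Then some member of H is removable from K.

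*Proof.* Run MCS on H ∪ ∂H, listing the clique ∂H first. At each later step, choose a maximizer Z toward which no other maximizer has a tail. Lemma 9(c) guarantees that one exists.

We show by induction that no unlisted Z′ has a tail toward Z. By the hypothesis and the earlier steps, Z has no tail toward a listed vertex. If Z′ −∗ Z, Lemma 9(b) makes Z′ adjacent to every listed neighbor of Z. Then Z′ is also a maximizer, contrary to the choice of Z.

The last vertex listed therefore has no tail toward H ∪ ∂H. By Fact 4, its neighbors in that set form a clique. Its other edges within K have arrowheads at it, so it is removable. □

**Proof of Lemma 11.** We work inside K = K(Y). By Lemma 8, every neighbor X of Y satisfies X ▷ Y. Let J be the set of X with X ∘−∗ Y, and suppose J ≠ ∅. Let 𝔅 be the highest block that meets J, and let J′ = J ∩ 𝔅. We will find a removable vertex outside Σ ∪ {Y}, contrary to the definition of K.

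**Step 1.** *There is no uncovered path ⟨V₁, X₁, …, Xₖ, V₂⟩, k ≥ 1, with no chord other than possibly V₁V₂, such that all Xᵢ ∈ J′, X₁ ▷ V₁ −∗ Y, and Xₖ ▷ V₂ −∗ Y.*

By Lemma 9(b), a tail anywhere on such a path would propagate to X₁ −∗ V₁ or Xₖ −∗ V₂. Rule Rc would then give a member of J a tail toward Y. So the path has no tails.

If Y ∈ N, then V₁ → Y ← V₂. Hence Y lies above 𝔅, and R10 applies to X₁ ∘→ Y, a contradiction.

If Y ∉ N, all these vertices lie in the lowest block. If V₁ and V₂ are adjacent, Lemma 9(c) gives V₂ ∈ Σ. Otherwise Lemma 9(b) gives Y −∗ V₂, and again V₂ ∈ Σ. So V₂ has a tail on the path, a contradiction.

**Step 2.** *If X ∈ J′ and X ▷ Z with Z ≠ Y, then Z is adjacent to Y.*

Choose a counterexample (X, Z) with Z in as high a block 𝔅′ as possible. Among the vertices of 𝔅′ that are distinct from and non-adjacent to Y, let H be the connected component of Z. We verify the hypotheses of Lemma 10.

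*(i) ∂H ⊆ 𝔅′.* Otherwise, some member of ∂H lies in a higher block, and by Lemma 8 it has a ▷-path to Y. In particular, X ∘→ Y. Take a shortest ▷-path ⟨X, Z₁, Z₂, …, Y⟩ such that Z₁ ∈ H and all subsequent vertices lie in H or above 𝔅′. By Lemma 3(a), only its first triple can be shielded. By Lemma 9(d), that triple is shielded, so X ▷ Z₂.

Minimality gives Z₂ ∉ H, so Z₂ lies above 𝔅′. Also Z₂ ≠ Y, since Z₁ is not adjacent to Y. By the choice of 𝔅′, Z₂ is adjacent to Y. By the choice of 𝔅, Z₂ → Y. Thus ⟨Z₁, Z₂, X, Y⟩ is discriminating for X, and R4′ removes the circle at X, a contradiction.

It follows that every member of ∂H is adjacent to Y.

*(ii) H ∩ Σ = ∅.* This is clear if 𝔅′ ⊆ N. Otherwise 𝔅′ = 𝔅 = O ∖ N. For any member of H, take a shortest path X = Z₀, Z₁, …, Zₖ to it through H. With Z₋₁ = Y added, this path has no chord. By Lemma 9(d), Zₖ has no tail toward Zₖ₋₁, so Zₖ ∉ Σ.

*(iii) ∂H is a clique.* Suppose V₁, V₂ ∈ ∂H are non-adjacent. A shortest path between them through H forms a chordless cycle with Y. By (ii) and Lemma 9(c), Y ∉ 𝔅′, so Y lies above 𝔅′. Applying Lemma 9(d) around the cycle shows that neither V₁ nor V₂ is in J. Thus both have tails toward Y.

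If 𝔅′ = 𝔅, then X ∈ ∂H ∩ J, and the preceding argument shows that X is adjacent to all other members of ∂H. If 𝔅′ ≠ 𝔅, then X ∗→ Z, and Lemma 2(b) makes X adjacent to all of 𝔅′. In both cases, Lemma 3(a) gives X ▷ V₁ and X ▷ V₂. The path ⟨V₁, X, V₂⟩ contradicts Step 1.

*(iv) No member of H has a tail toward ∂H.* By Lemma 9(a), we may assume 𝔅′ = 𝔅 = O ∖ N. Suppose Zₖ −∗ W with W ∈ ∂H, and use the path from (ii). Then W ≠ X, by Lemma 9(d).

The vertex W is adjacent to Y, to Zₖ, and by (iii) to X. It is adjacent to every Zⱼ in between, since otherwise a chordless cycle in the block would meet H. Lemma 9(b) gives W −∗ Zₖ₋₂. Rule Rd then gives Zₖ₋₁ −∗ Zₖ₋₂. This contradicts X ∈ J if k = 1, and Lemma 9(d) if k > 1.

Finally, a chordless cycle in H ∪ ∂H would lie in 𝔅′ and meet H. This is excluded by (ii) and Lemma 9(c). Lemma 10 now gives a removable vertex in H. This contradiction proves Step 2.

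**Step 3.** Let H be a connected component of J′. Its members have circles, so H ∩ Σ = ∅. The set ∂H contains Y. By Step 2, its other members are adjacent to Y. They lie outside J, so they have tails toward Y. By Rc and the definition of J, no member of H has a tail toward ∂H.

A shortest path through H between two non-adjacent members of ∂H would contradict Step 1. So ∂H is a clique.

Consider a chordless cycle in H ∪ ∂H. It avoids Y, which is adjacent to all other vertices of this set. It contains at most two members of ∂H, and two would be consecutive and contradict Step 1. By Lemma 9(c), it does not lie within 𝔅. So it contains exactly one V ∈ ∂H, and V lies above 𝔅. A neighbor X of V on the cycle then has X ∘→ V, and the rest of the cycle contradicts Lemma 9(d).

Thus H ∪ ∂H is chordal. Lemma 10 gives a removable vertex in H, a contradiction. Hence J = ∅. □

### B.4 Consequences

**Proof of Theorem 2.** (i) Lemmas 1 and 7 give the claim about N. By Lemma 8, it remains to show K(∅) = Σ.

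The set K = K(∅) lies in O ∖ N, since its members cause selection. Suppose H is a connected component of K ∖ Σ. Then ∂H ⊆ Σ. A tail from H toward ∂H would form an undirected edge, so there is none. If two members of ∂H were non-adjacent, Lemma 9(b) along a shortest path between them through H would produce such a tail. So ∂H is a clique. By Lemma 9(c), H ∪ ∂H is chordal. Lemma 10 now contradicts the definition of K.

(ii) Lemmas 1 and 8 give sufficiency. For necessity, use the DAG of Lemma 7 if X ∉ N, and that of Lemma 8 if X ∉ K(Y).

(iii) The observed variables on a directed path from X to Y in a compatible DAG form a ▷-path of non-decreasing tier.

Conversely, take a shortest such ▷-path. It is uncovered by Lemma 3(a), so its triples are non-colliders in every MAG equivalent to ℳ. Its vertices outside N form an initial segment. Use the completion built for X in Lemma 7. If X ∈ N, the first edge is directed out of X. Otherwise, any edge on which the path enters N has an arrowhead there. In both cases, all edges of the path that start in N are directed forward. Lemma 6 lets us direct the remaining edges as well. The resulting DAG is compatible because the tier never decreases along the path. □

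**Proof of Theorem 3.** Conditioning on S is implicit below. We use the standard form of d-connection in which a walk is open if all its colliders, and none of its non-colliders, are conditioned on. Every vertex of an open walk is an ancestor of an endpoint or of a conditioned vertex.

Let 𝒟 satisfy (K1) and (K2). Then 𝒟⁺ is a DAG satisfying (K1)–(K3). Consider a statement X ⫫ Y | Z, and put Γ = {X, Y} ∪ Z.

If an added edge R → V lies on an open walk, then R ∉ Z and R is earlier than a member of Γ. Hence 𝒟 and 𝒟⁺ agree on testable statements.

Now suppose the statement is not testable. We express its value in 𝒟⁺ through testable ones. Let R be the earliest indicator outside Z. Call R and all later variables *late*, and the other observed variables *early*. Let Z₀ be the early part of Z.

*Both X and Y are late.* Then they are connected, by an edge out of R or by X ← R → Y.

*X is late and Y is early.* Let Λ consist of the late members of Γ and the late indicators that are earlier than some member of Γ. We claim that X ⫫ Y | Z if and only if Λ ⫫ Y | Z₀. The second statement implies the first by decomposition and weak union.

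Conversely, take a walk from Y to Λ that is open given Z₀, and stop it at its first vertex V in Λ. It is open given Z. It has an arrowhead at V, because V is not an ancestor of Y, Z₀, or S. If V ∉ Γ, then V is an indicator, and we extend the walk by an edge to a later member of Γ. The walk now ends at X or enters a late member of Z with an arrowhead. In the latter case, continue to its parent R, and then to X if X ≠ R. This proves the claim.

List Λ as V₁, …, Vₘ in tier order. By contraction and weak union, Λ ⫫ Y | Z₀ is the conjunction of the statements Vᵢ ⫫ Y | Z₀ ∪ {V₁, …, Vᵢ₋₁}. Each of these is testable.

*Both X and Y are early.* Then Z has a late member V. We claim that X and Y are connected given Z if and only if they are connected given Z₀ or both are connected to R given Z.

A walk between X and Y that is open given Z₀ contains no late variable, so it is open given Z. Two open walks to R can be joined through R → V ← R. Conversely, a walk open given Z is either open given Z₀ or has a late collider. In the latter case, both halves extend from that collider to R. The first alternative in the claim is testable, and the second is covered by the preceding case.

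These reductions do not depend on 𝒟. They provide the oracle for 𝒢⁺. They also show that 𝒟⁺ is compatible, with 𝒢⁺ as the true DAG, for every 𝒟 in the theorem. Theorem 1 then gives soundness.

The DAGs built in Lemmas 7 and 8 contain every edge R → V with V later than R, because indicators lie in N and these pairs are adjacent and in Φ. Each therefore satisfies 𝒟⁺ = 𝒟 and agrees with 𝒢 on all testable statements. This gives completeness. □

**Proof of Corollary 1.** Here N = O, so every tail lies on a directed edge by Lemma 9(a). Rules R5–R7 and Ra never apply. By Lemma 3(b) and the tier arrowheads, any use of Rb, Rc, or Rd is a use of R1, R8, or R4, respectively.

Let 𝒫′ be the graph described in the corollary. It is sound, and its tails lie on directed edges. We show by induction along the run of Algorithm 1 that 𝒫′ contains every mark placed. Apart from the circle being oriented, the premises of R1, R2, R4, and R8 involve only adjacencies and non-circle marks, so they persist in 𝒫′. By Lemma 1, R4 agrees with R4′ wherever the latter is used.

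Algorithm 1 uses R9 and R10 only after all identifiable arrowheads are present. Their paths are therefore still potentially directed in 𝒫′.

In R3, suppose a circle of A ∗−∘ X ∘−∗ B is gone in 𝒫′. By R1, 𝒫′ contains X → A or X → B, and R2 gives X ∗→ Y.

Hence 𝒫′ contains every non-circle mark of 𝒫. By Theorem 1 and soundness, 𝒫′ = 𝒫. □
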